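# Minimax exponents of semiparametric integral functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimax rate of estimation of an arbitrary analytic integral functional on a model indexed by any number of Hölder functions of different smoothness, such as conditional probabilities, regression functions and a covariate density. We characterize the exponent of the rate by the solvability of linear equations in the Taylor coefficients of the model and the functional. A solution yields an estimator, and a certificate that there is no solution yields two mixtures of product measures that cannot be separated. The lower bound holds for all smoothness indices. The matching upper bound holds away from a null set of parameter values, under a restriction that is void if no index exceeds one or if the dimension $d$ is at most two. Without either restriction we show that the rate $n^{-1/2}$ is attainable if and only if every pair of parameters linked by the Hessian of the integrand has total smoothness at least $d/2$, and we find the exact rate whenever all indices are at least $d/16$. For rougher parameters, higher derivatives and perturbations at several resolutions intervene.

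**AMS 2000 subject classifications:** Primary 62G05, 62G20, 62C20.

**Keywords and phrases:** Nonlinear functional, minimax rate, mixtures, polynomial approximation, U-statistic.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent with a common density $p$ from a model $\mathcal P$, and that the model is indexed by functions $\theta_1,\dots,\theta_m$ on $[0,1]^d$ of Hölder smoothness $s_1,\dots,s_m$. For a functional $\chi(p)=\int\Phi(p(z))\,dz$ we ask for the order of

$$R_n=\inf_{\hat\chi}\sup_{p\in\mathcal P}\big(\mathrm E_p|\hat\chi-\chi(p)|^2\big)^{1/2}.$$

For a single function of smoothness $s<d/4$, Birgé and Massart [3] proved the lower bound $n^{-4s/(4s+d)}$ for general nonlinear $\Phi$. Estimators for integrated powers of a density are given in [2, 7, 15].

For several functions the answer depends on $\Phi$ and on the parameterization. Robins, Tchetgen Tchetgen, Li and van der Vaart [14] compared two mixtures and obtained the lower bound $n^{-(2\alpha+2\beta)/(2\alpha+2\beta+d)}$ for a mean with missing responses and for an expected conditional covariance. They described the choice of the perturbations as an art, and left open what happens when a third parameter, the covariate density, is rough.

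Later work has proceeded one type of functional at a time. Higher order influence functions [12, 13] are a general source of estimators, but they must be truncated, and no general rule says which truncation is optimal. For doubly robust functionals, [9, 10] construct estimators that need no smoothness of the covariate density. Rough designs have recently been shown to slow down the estimation of a variance [1] and of a conditional treatment effect [6]. The same is reported in [5] for the expected conditional covariance, with reference to work of Park (2026) that we have not seen.

In this paper we give one rule for all analytic $\Phi$ and a large class of parameterizations. It reduces the statistical problem to a problem of polynomial approximation in finitely many variables, and it produces both the estimator and the least favorable perturbations.

The duality between polynomial approximation and priors with matching moments is known from separable problems [4, 8, 11]. The use of several resolutions in one U-statistic goes back to [7, 13]. The new ingredients are the approximation problem itself, and a construction that realizes any of its dual solutions by smooth random functions at several resolutions.

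Section 2 states the rule. Sections 3 and 4 evaluate it for two families of problems, and Section 5 proves it.

### 1.1. Notation

We write $\|\cdot\|_s$ for the norm of $C^s[0,1]^d$; the Taylor polynomial of a function in this space has degree less than $s$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$ and $p$, and $a\asymp b$ means that also $b\lesssim a$. For $v\in\mathbb R^m$ we put $v_{[i]}=(v_a:s_a\ge s_i)$.

## 2. Main result

An observation is a pair $X=(W,Z)$ with $W\in\{1,\dots,N\}$ and $Z\in[0,1]^d$. We view its density as a map $p:[0,1]^d\to\mathbb R^N$.

Let $\Theta\subset\mathbb R^m$ be open and convex. Let $\psi:\Theta\to(0,\infty)^N$ be an analytic diffeomorphism onto an open subset of an $m$-dimensional affine subspace, and let $\Phi$ be analytic on $\psi(\Theta)$. Fix indices $0<s_1\le\dots\le s_m$, a compact set $\Theta_0\subset\Theta$ with an interior point $\theta^\circ$ such that $1^T\psi(\theta^\circ)=1$, and $M>\max_i|\theta_i^\circ|$. The model $\mathcal P$ consists of all probability densities

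$$p(z)=\psi(\theta(z)),\qquad \theta:[0,1]^d\to\Theta_0,\qquad \|\theta_i\|_{s_i}\le M.$$

We assume throughout:

**(F)** For every $c$, the space $V_c(\theta)=\operatorname{span}\{\partial_i\psi(\theta):s_i\le c\}$ does not depend on the coordinates $\theta_i$ with $s_i\le c$.

Thus fixing the smoother parameters imposes linear constraints on $p(z)$. This holds for every choice of indices if each $\theta_i$ is a ratio of affine functions of $p(z)$. Densities, density ratios, conditional probabilities and conditional means are of this type.

Given a point $\theta\in\Theta$ and small vectors $\eta_1,\dots,\eta_k\in\mathbb R^m$, form the *chain*

$$\theta^{(j)}=\theta+\eta_1+\dots+\eta_j,\qquad p_j=\psi(\theta^{(j)}),\qquad x_j=p_j-p_{j-1},$$

and the remainder of its last step,

$$D=\Phi(p_k)-\Phi(p_{k-1})-\Phi'(p_{k-1})x_k .$$

Given *scales* $1\le\kappa_1<\dots<\kappa_k$, give the variable $\eta_{ji}$ the weight $\kappa_js_i/d$, and a monomial the sum of the weights of its factors. The *order* of a function of $\eta$ is the least weight of a monomial in its Taylor series. By Taylor's theorem the order is larger than $\rho$ (at least $\rho$) if and only if the function is uniformly $o(n^{-\rho})$ (respectively $O(n^{-\rho})$) on the box

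$$|\eta_{ji}|\le Cn^{-\kappa_js_i/d},\tag{2.1}$$

whatever the value of $C>0$. The *cost* of a monomial in $(x_1,\dots,x_k)$ of degree $r_j$ in $x_j$ is

$$\sum_{j=1}^kr_j(\kappa_j-1)-(\kappa_k-1).$$

**Definition.** A number $\rho\in(0,1/2]$ is *feasible* at $\theta$ if for every $k$ and all scales there is a polynomial $T(x_1,\dots,x_k)$ such that $D-T$ has order larger than $\rho$, and every monomial of $T$ has $r_k\ge2$ and cost less than $1-2\rho$.

To interpret this, think of $p_j$ as an average of $p$ over a cube of volume $n^{-\kappa_j}$. A function of order $\rho$ is then a bias of size $n^{-\rho}$. The integral of a monomial has an unbiased estimator with variance $n^{-1+\text{cost}}$.

For given $\rho$ and scales, the existence of $T$ is a finite linear system whose entries are analytic in $\theta$. Only countably many such systems occur. Outside a null set all their coefficient matrices and augmented matrices have maximal rank, and there feasibility does not depend on $\theta$. We call these points *generic*, and let $\rho^*$ be the supremum of the numbers that are feasible at generic points. It depends on the indices only through the ratios $s_i/d$, and it can be computed to any accuracy by linear algebra (Remark 5.1).

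**Theorem 2.1.**

*(i) If $\rho\le1/2$ is not feasible at generic points, in particular if $\rho^*<\rho\le 1/2$, then $R_n\gtrsim n^{-\rho}$.*

*(ii) Suppose that*

$$(1-2\rho^*)(s_i-1)\le(2-2\rho^*)s_1\qquad\text{whenever } s_i<\rho^*d.\tag{2.2}$$

*Then for every $\rho<\rho^*$ there is a closed null set $\mathcal N\subset\Theta$ such that $R_n\lesssim n^{-\rho}$ if $\Theta_0\cap\mathcal N=\emptyset$.*

Thus $\rho^*$ is the minimax exponent. If $\rho^*=1/2$, the lower bound is the usual parametric one, valid as soon as $\chi$ varies along a smooth curve in $\mathcal P$.

Condition (2.2) is automatic if $d\le2$, if $\rho^*=1/2$, or if $s_m\le1+2s_1$, which includes the case that all $s_i\le1$. We do not know whether it can be dropped. The set $\mathcal N$ is needed only to choose $T$ smoothly in $\theta$, and it is empty in Sections 3 and 4. Rescaling the dominating measure does not affect feasibility, so any generic point can serve as $\theta^\circ$.

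The proof of the upper bound uses only that $Z$ has a bounded density and that $\mathrm E\,U\phi(Z)=\int\phi p$ for a bounded observed vector $U$ and all $\phi$. It therefore also covers bounded continuous responses.

## 3. Estimating at the rate given by the Hessian

Define

$$H_{ab}=\Phi''(\psi)[\partial_a\psi,\partial_b\psi],\qquad S=\min\{s_a+s_b:H_{ab}\not\equiv0\},$$

where $a=b$ is allowed. Note that $\Phi$ is differentiated with respect to $p$, so that $H$ is not the Hessian of $\Phi\circ\psi$. The following theorem needs neither (2.2) nor an exceptional set.

**Theorem 3.1.** *We have $R_n\lesssim n^{-1/2}$ if and only if $S\ge d/2$. More precisely:*

*(i) $R_n\lesssim n^{-1/2}\vee n^{-S/d}$.*

*(ii) If $r\ge2$, $\Phi^{(r)}(\psi)[\partial_{i_1}\psi,\dots,\partial_{i_r}\psi]\not\equiv0$ and $\sigma=s_{i_1}+\dots+s_{i_r}<d/2$, then $R_n\gtrsim n^{-r\sigma/(2\sigma+(r-1)d)}$.*

*(iii) If $S<d/2$ and $s_1\ge S(d-2S)/(2d)$, for instance if $s_1\ge d/16$, then $R_n\asymp n^{-2S/(2S+d)}$.*

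*Proof.* The first assertion follows from (i) and from (ii) with $r=2$.

For (ii), let $\rho$ be the stated exponent, $k=1$ and $\kappa_1=(r-2\rho)/(r-1)$. The cost restriction forces $T$ to have degree less than $r$. Put $x_1=\psi'(\theta)w$. By Lemma 5.1, orders can be computed in $w$. At generic points $D$ contains the monomial $w_{i_1}\cdots w_{i_r}$, of weight $\kappa_1\sigma/d=\rho$, and $T$ cannot cancel it. So Theorem 2.1(i) applies.

For the upper bounds, let $c\le c'$ and $c+c'<S$. Then $\Phi''[V_c,V_{c'}]\equiv0$. By (F), both spaces stay constant as $p$ moves in a direction in $V_c$. Differentiating in such directions gives $\Phi^{(r)}[V_c,\dots,V_c,V_{c'}]=0$ for all $r\ge2$. Also by (F), $\partial_{i_1}\cdots\partial_{i_t}\psi\in V_c$ if all $s_{i_l}\le c$. Hence:

(∗) If $r\ge2$, every monomial in $\eta$ that occurs in $\Phi^{(r)}(p_0)[x_{j_1},\dots,x_{j_r}]$ has two factors whose smoothness indices add up to at least $S$. It also has $r$ distinct factors taken from $\eta_{j_1},\dots,\eta_{j_r}$.

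In particular $D$ has order at least $S/d$, and (i) is Lemma 5.3 with $J=1$.

For (iii), let $\rho=2S/(2S+d)$. Then $(2-2\rho)S=\rho d$, and the assumption reads $(2-2\rho)s_1\ge(1-2\rho)S$. Replace each $s_i$ by $s_i\wedge S$. This enlarges the model, after increasing $M$, and it preserves (F) and $S$.

We apply Lemma 5.3 with $\kappa_j=1+j(1-2\rho)/(J-1)$ and $J\ge(d/s_1)^2$. Condition (5.5) holds because $s_i\le S$. Let $T_k$ consist of the terms of cost at most $1-2\rho$ in the Taylor series of $D$ in $x$. Then $T_J=0$, and an omitted term with levels $j_1,\dots,j_r$ has $\sum_l j_l-k\ge J$. Consider a monomial in $\eta$ of such a term, weighted with $\kappa_{j-1}$ in place of $\kappa_j$.

- If its degree is two, then $k=J$, and by (∗) its weight is at least $\kappa_{J-1}S/d=\rho$.
- If $r>d/s_1$, its weight exceeds one.
- Otherwise $(r-1)k\ge J\geq r^2$, so $k\ge r$ and $\sum_l(j_l-1)\ge J-1$. As the degree is at least three, (∗) shows that $d$ times the weight is at least $S+s_1+(1-2\rho)s_1\ge(2-2\rho)S=\rho d$.

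This gives the upper bound. The lower bound is (ii). □

As an illustration, let the parameters be the density $f$ of $Z$ and conditional probabilities $\theta_a=\mathrm P(B_a\mid A_a,Z)$, and write $q_a=\mathrm P(A_a\mid Z)$. For $\chi=\mathrm E\,F(\theta(Z))$ the remainder of a step from $(f,\theta)$ to $(\bar f,\bar\theta)$ is

$$\bar f\Big(F(\bar\theta)-F(\theta)-\sum_a\partial_aF(\theta)\frac{\bar q_a}{q_a}(\bar\theta_a-\theta_a)\Big).$$

Hence the entries of $H$ that involve $f$ vanish, and

$$H_{ab}=f\,\big(\partial_a\partial_bF-\partial_aF\,\partial_b\log q_a-\partial_bF\,\partial_a\log q_b\big).$$

For binary $A$ and $Y$, let $\pi=\mathrm P(A=1\mid Z)$ be $\alpha$-smooth, let $b_t=\mathrm P(Y=1\mid A=t,Z)$ be $\beta_t$-smooth, and put $\beta=\beta_0\wedge\beta_1$. In the last row below, $A$ is an instrument and $e_0<e_1$ are the $\delta$-smooth treatment probabilities in its two arms.

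| Functional | $F$ | $S$ |
|---|---|---|
| Average effect | $b_1-b_0$ | $\alpha+\beta$ |
| Effect on the treated (numerator) | $\pi(b_1-b_0)$ | $\alpha+\beta_0$ |
| Variance-weighted effect (numerator) | $\pi(1-\pi)(b_1-b_0)$ | $\alpha+(\alpha\wedge\beta)$ |
| Average log odds ratio | $\operatorname{logit}b_1-\operatorname{logit}b_0$ | $\beta+(\alpha\wedge\beta)$ |
| Average Wald ratio | $(b_1-b_0)/(e_1-e_0)$ | $\min(\alpha+\beta,\alpha+\delta,\beta+\delta,2\delta)$ |

## 4. Estimating the mean of a function of several regressions

We now evaluate $\rho^*$ in a family where the Hessian does not suffice. Let the parameters be $g>0$, of smoothness $\gamma$, and $a=(a_1,\dots,a_{m-1})$, with $a_c$ of smoothness $\alpha_c$. Let $\psi$ be an invertible linear function of $(g,ga)$, and let

$$\chi(p)=\int F(a(z))\,g(z)\,dz$$

for an analytic $F$ that is not affine. Typically $g$ is the covariate density and the $a_c$ are regression functions. Both functionals of [14] have this form, with $F(a)=a_1a_2$.

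With $\sigma_j=\alpha+\beta+j\gamma$, define

$$\rho(\alpha,\beta,\gamma)=\frac12\wedge\inf_{j\ge0}\ \min_{\epsilon,\epsilon'\in\{0,1\}}\frac{(j+2+\epsilon+\epsilon')\,\sigma_j}{2\sigma_j+d\big(j+1+\epsilon(1-\gamma/\alpha)_++\epsilon'(1-\gamma/\beta)_+\big)}.$$

Only the finitely many $j$ with $\sigma_j<d/2$ matter. The term $j=\epsilon=\epsilon'=0$ is the exponent in [14].

**Theorem 4.1.** *The exponent $\rho^*$ is the minimum of $\rho(\alpha_c,\alpha_{c'},\gamma)$ over all $c\le c'$ with $\partial_c\partial_{c'}F\not\equiv0$. If $\rho^*<1/2$, then $R_n\gtrsim n^{-\rho^*}$. In Theorem 2.1(ii) one can take $\mathcal N=\emptyset$.*

*Proof.* Fix $\rho<1/2$. For a pair of indices $(\alpha,\beta)$ put $\lambda_j=\rho d/\sigma_j$ and

$$C_j=(j+1)(\lambda_j-1)+\big(\lambda_j(1-\gamma/\alpha)-1\big)_++\big(\lambda_j(1-\gamma/\beta)-1\big)_+ .$$

Then $\rho<\rho(\alpha,\beta,\gamma)$ if and only if $C_j<1-2\rho$ for all $j$.

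*Assume that $C_j\ge1-2\rho$ for some $j$ and some pair $(\alpha,\beta)=(\alpha_c,\alpha_{c'})$ as in the theorem.* Then $\lambda:=\lambda_j>1$. Build a chain with largest scale $\lambda$ from the three vectors $\xi\,\partial_g\psi(\theta)$, $v\,\partial_c\psi(\theta)$ and $v'\partial_{c'}\psi(\theta)$, as follows.

- Place the first vector at scale $\lambda$.
- Place the second at scale $\lambda(1-\gamma/\alpha)$ if this exceeds one, and set $\epsilon=1$. Otherwise place it at scale $\lambda$, and set $\epsilon=0$.
- Treat the third in the same way, with $\beta$ and $\epsilon'$.

Each increment $x_l$ is the sum of the vectors at its scale. Let $\xi,v,v'$ have the sizes that (2.1) assigns to their scales. If $\epsilon=1$, the last step changes $a_c$ by an amount $O(v\xi)=O(n^{-\lambda\alpha/d})$, and similarly for $v'$. So the chain satisfies (2.1).

With $u_c$ the unit vectors,

$$\Phi(p_k)=(g+\xi)\,F\Big(a+\frac{g}{g+\xi}(vu_c+v'u_{c'})\Big).$$

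At generic points this contains the monomial $vv'\xi^{j+\epsilon+\epsilon'}$, of size $n^{-\lambda\sigma_j/d}=n^{-\rho}$. The monomial has degree $j+2$ in the last step, so it belongs to $D$. As $x$ is linear in $(\xi,v,v')$, only a term of $T$ with the same degrees can cancel it, and such a term has cost $C_j$. Hence $\rho$ is not feasible.

*Assume that $C_j<1-2\rho$ for all $j$ and all such pairs.* Take any scales. Write $g_j$ and $a^{(j)}$ for the values along the chain, and $\xi_j$ and $\Delta_{jc}$ for their increments. Then

$$D=g_k\big(F(a^{(k)})-F(a^{(k-1)})-F'(a^{(k-1)})\Delta_k\big).$$

Each monomial of $D$ has at least two factors $\Delta$ of level $k$. Any two of its factors $\Delta$ form a pair as in the theorem.

Fix $c$ and drop it from the notation. The expression $[p,\bar p]=g\bar g(\bar a-a)$ is an antisymmetric bilinear form. Let $y$ be the last level with $\kappa_y\le\kappa_j(1-\gamma/\alpha)$, or $y=0$ if there is none. Then

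$$g_{j-1}g_j\Delta_j=[p_y,x_j]+\sum_{y<l<j}[x_l,x_j].\tag{4.1}$$

Call the terms on the right *atoms*. With $A_l=g_j\Delta_j+\xi_j(a^{(j-1)}-a^{(l)})$ we have

$$[p_y,x_j]=g_yA_y,\qquad[x_l,x_j]=\xi_lA_l-g_{l-1}\xi_j\Delta_l,$$

and $A_l$ has order at least $\kappa_j\alpha/d$ for $l\ge y$. Define the *price* of a polynomial in $x$ as the largest value of $\sum_l r_l(\kappa_l-1)$ over its monomials. Each atom then satisfies, for some $e\in[0,\gamma\kappa_j]$,

$$d\cdot\text{order}\ge\kappa_j\alpha+e,\qquad\text{price}\le(\kappa_j-1)_++\Big(\kappa_j-\frac{\gamma\kappa_j-e}{\alpha\vee\gamma}-1\Big)_+ .\tag{4.2}$$

Indeed, take $e=0$ for the first atom, and $e=\gamma\kappa_j-(\alpha\vee\gamma)(\kappa_j-\kappa_l)$ for the others. A factor $\xi_j$ has order $\kappa_j\gamma/d$ and price $(\kappa_j-1)_+$.

Substitute (4.1) in $D$ and expand each $1/g_j$ in the $\xi_l$. This writes $D$ as a series of products of atoms and factors $\xi$. Let $T$ be the sum of the products whose order bounds add up to at most $\rho$. Its coefficients are analytic on $\Theta$, and $D-T$ has order larger than $\rho$. It remains to bound the cost of one retained product.

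Treat the scales $\kappa'$ and the numbers $e$ of its factors as variables. They are subject to $0\le\kappa'\le\kappa$, $0\le e\le\gamma\kappa'$ and the order constraint, and two of the atoms have scale $\kappa$. The bound on the cost is convex in these variables, so it is maximal at a vertex of this polytope.

At a vertex, $\kappa'\in\{0,\kappa\}$ and $e\in\{0,\gamma\kappa'\}$. Factors with $\kappa'=0$ disappear. An atom with $e=\gamma\kappa$ has the order bound of an atom with $e=0$ times a factor $\xi$, and no larger price. So we are left with $r\ge2$ atoms with $e=0$ and indices $\alpha_{(1)}\le\dots\le\alpha_{(r)}$, and $j\ge0$ factors $\xi$, where $\kappa(\sum_i\alpha_{(i)}+j\gamma)\le\rho d$. The cost bound is zero if $\kappa\le1$. Otherwise it is

$$(r+j-1)(\kappa-1)+\sum_{i=1}^r\big(\kappa(1-\gamma/\alpha_{(i)})-1\big)_+ .$$

We compare this with the numbers $C_j$ of the pair $(\alpha_{(1)},\alpha_{(2)})$. For $r=2$ it is at most $C_j$. In general $C_0<1$ gives $\lambda_0<2$, so $1<\kappa\le2\lambda_0/r<4/r$. This leaves $r=3$.

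- If $\gamma\le\alpha_{(3)}/2$, replace the third atom by two factors $\xi$. The cost is at most $C_{j+2}$.
- If $\alpha_{(3)}/2<\gamma\le\alpha_{(3)}$, the third positive part vanishes. Replacing the atom by one factor $\xi$ gives the bound $C_{j+1}$.
- If $\gamma>\alpha_{(3)}$, all positive parts vanish and $1<\kappa\le2\lambda_0/(3+j)$, so $j=0$. The cost is at most $4\lambda_0/3-2\le\lambda_0-1\le C_0$.

In all cases the cost is less than $1-2\rho$, so $\rho$ is feasible. □

**Remark 4.1.** The same phenomenon occurs with a known design. Consider a mean with responses missing at random, uniform covariates, an $\alpha$-smooth observation probability $\pi$ and a $\beta$-smooth regression $b$. This is the submodel $g=1/a_1=\pi$ of the case $\gamma=\alpha$, so it inherits feasibility. The first half of the proof applies to $\Phi(p_k)=b+\pi v'/(\pi+\xi)$, with one factor $\xi$ in the role of $v$. Hence $\rho^*=\rho(\alpha,\beta,\alpha)$. If $\alpha<\beta(d-2\alpha-2\beta)/(2d)$, then the rate $n^{-(2\alpha+2\beta)/(2\alpha+2\beta+d)}$ is not attainable, although the covariate distribution is known.

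## 5. Proof of main result

We use three lemmas. The first records consequences of (F). The second turns infeasibility into two priors, and the third turns the polynomials $T$ into an estimator.

Let $\Lambda(\theta)$ be the Moore–Penrose inverse of $\psi'(\theta)$. Then $\psi'(\theta)\Lambda(\theta)$ is the identity on differences of points of $\psi(\Theta)$.

**Lemma 5.1.**

*(a) For $\theta$ in a compact set and small $\eta$, the vector $w=\Lambda(\theta)(\psi(\theta+\eta)-\psi(\theta))$ satisfies*

$$w_i=\eta_i+\sum_{a:s_a\ge s_i}c_{ia}(\theta,\eta)\eta_a,\qquad\eta_i=w_i+\sum_{a:s_a\ge s_i}\tilde c_{ia}(\theta,w)w_a,\tag{5.1}$$

*for smooth functions with $c_{ia}(\theta,0)=\tilde c_{ia}(\theta,0)=0$.*

*(b) If $s_a<s_i$ and $\theta'_{[i]}=\theta_{[i]}$, then $(\Lambda(\theta')\partial_a\psi(\theta))_{[i]}=0$.*

*Proof.* Part (b) restates (F). Integrating it along a segment shows that $\eta\mapsto w$ maps the subspace $\{\eta_{[i]}=0\}$ into itself. The derivative of this map at zero is the identity, so its local inverse does the same. Now apply the fundamental theorem of calculus in the variables $\eta_{[i]}$ or $w_{[i]}$. □

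A chain can therefore be parameterized by $w_j=\Lambda(\theta^{(j-1)})x_j$. By (5.1) the boxes (2.1) in $\eta$ and in $w$ agree up to the constant $C$, so orders are the same in both sets of variables. Since $x_j=\psi'(\theta^{(j-1)})w_j$, every monomial of $x_j$ has exactly one factor from $w_j$, and all its other factors have lower level.

**Lemma 5.2.** *If $\rho\le1/2$ fails to be feasible at points arbitrarily close to $\theta^\circ$, then $R_n\gtrsim n^{-\rho}$.*

*Proof.* Fix such a point $\theta$, and scales for which no $T$ exists.

*Step 1: a dual solution.* Consider the finitely many monomials in $w$ of weight at most $\rho$ and degree at least two in $w_k$. By linear duality there is a linear functional $\mathcal L$ on Taylor series in $w$, vanishing on all other monomials, such that $\mathcal LD=1$ and $\mathcal LT=0$ for every permitted $T$. As $\Phi(p_k)-D$ is affine in $w_k$, we have $\mathcal L\,\Phi(p_k)=1$. Moreover, $\mathcal L$ vanishes on a monomial in $x$ unless it has $r_k\ge2$ and cost at least $1-2\rho$.

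*Step 2: kernels.* Put $h_0=n^{-1/d}$, $h_j=n^{-\kappa_j/d}$ and $Q=[-5h_0,5h_0]^d$. Let $\varphi\ge0$ be smooth and even, equal to one on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. For a list of levels $\mathbf j=(j_1,\dots,j_r)$ define

$$K_{\mathbf j}(z_1,\dots,z_r)=\frac1{\#\{l:j_l=k\}}\sum_{l:j_l=k}\varphi\Big(\frac{z_l}{h_0}\Big)\prod_{l'\ne l}\varphi\Big(\frac{z_{l'}-z_l}{h_{j_{l'}}}\Big),$$

and set $K_{\mathbf j}=0$ if $k$ is not in the list. For large $n$ we have $h_{j+1}\le h_j/2$ for $j\ge1$. The kernels then have three properties.

1. If $k$ is in the list, then $K_{\mathbf j}(z,\dots,z)=\varphi(z/h_0)$.
2. The value is unchanged if we append a level $j<j_l$ with argument $z_l$. Indeed, the new factor equals one on the support of the others.
3. $\|K_{\mathbf j}\|_2^2\lesssim n^{-r-\text{cost}}$, where the cost is that of a monomial with levels $\mathbf j$.

Call a function *$h$-smooth* if it is supported in the interior of $Q$ and its derivatives of each order $t\le s_m+1$ are bounded by $h^{-t}$. We claim that

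$$K_{\mathbf j}(z_1,\dots,z_r)=\int\prod_l\phi_l(z_l)\,d\nu(\phi_1,\dots,\phi_r),\tag{5.2}$$

where $\phi_l$ is $h_{j_l}$-smooth and the signed measure $\nu$ has total variation $O(1)$.

To see this, write each factor $\varphi((z'-z)/h)$ as an integral of $\cos(\xi^T(z'-z)/h)$ against a rapidly decreasing function of $\xi$. This cosine is the average of $2\cos(\xi^Tz'/h+U)\cos(\xi^Tz/h+U)$ over a uniform phase $U$, which separates the variables. Multiply by $\prod_l\varphi(z_l/4h_0)$, which does not alter $K_{\mathbf j}$. The only variable that receives several cosines has the finest level $k$. Dividing each function by a polynomial in the norms of the frequencies gives (5.2).

*Step 3: a signed measure.* Let $\delta=n^{-s_1/d}$, fix $r_0$ with $\delta^{r_0}\le n^{-2}$, and let $c>0$ be small. We construct a signed measure $\sigma$, of total variation at most one, on families of functions $w_{ji}$, each equal to $ch_j^{s_i}$ times an $h_j$-smooth function. It will have total mass zero and satisfy

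$$\int\prod_{l=1}^rw_{j_li_l}(z_l)\,d\sigma=\varepsilon\,\mathcal L\Big(\prod_{l=1}^rw_{j_li_l}\Big)K_{\mathbf j}(z_1,\dots,z_r),\qquad 1\le r\le r_0.\tag{5.3}$$

Here $\varepsilon=c'n^{-\rho}$, for any sufficiently small constant $c'>0$.

By linearity we may assume that $\mathcal L$ is nonzero on a single monomial $\prod_lw_{j_li_l}$. Let $\omega$ be a signed measure on $[-1,1]$ with $\int t^q\,d\omega=1_{q=1}$ for $0\le q\le r_0$. Put

$$w_{ji}=\frac c{r_0}h_j^{s_i}\sum_{l:(j_l,i_l)=(j,i)}t_l\phi_l,$$

and integrate each $t_l$ against $\omega$ and $(\phi_l)$ against $\nu$. A product of at most $r_0$ factors integrates to zero unless each $t_l$ occurs exactly once, so only the given monomial survives. Since $K_{\mathbf j}$ is symmetric in arguments of equal level, its integral is a positive constant times $\prod_lh_{j_l}^{s_{i_l}}K_{\mathbf j}$. The weight of the monomial is at most $\rho$, so $\prod_lh_{j_l}^{s_{i_l}}\ge n^{-\rho}$. Rescaling the measure gives (5.3).

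At every $z$ form the chain with coordinates $w_j(z)$. By (5.1) and induction on $j$, the function $\eta_{ji}$ is $O(ch_j^{s_i})$ times an $h_j$-smooth function. Hence $\|\theta^{(k)}_i-\theta_i\|_{s_i}\lesssim c$.

Now expand a product of coordinates of the $x_{j_l}(z_l)$ in $w$, up to degree $r_0$. By the remark after Lemma 5.1 and property 2, all its monomials receive the same kernel in (5.3). Thus

$$\int\prod_{l=1}^rx_{j_la_l}(z_l)\,d\sigma=\varepsilon\,\mathcal L\Big(\prod_{l=1}^rx_{j_la_l}\Big)K_{\mathbf j}(z_1,\dots,z_r)+O(n^{-2}).$$

Let $u=p_k-p_0=\sum_jx_j$. Step 1 and properties 1 and 3 give $\int u\,d\sigma=O(n^{-2})$ and, for $r\le r_0$,

$$\Big\|\int u^{\otimes r}d\sigma\Big\|_2^2\lesssim n^{-r}\Big(\frac{c'^2}n+n^{-4}\Big),\qquad\int\!\!\int_Q\Phi(p_k(z))\,dz\,d\sigma\asymp\frac\varepsilon n .\tag{5.4}$$

*Step 4: two mixtures.* The positive and negative parts of $\sigma$ have equal masses, at most $1/2$. Complete them to probability measures $\pi_+$ and $\pi_-$ by an atom at $w=0$.

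Consider a Poisson process on $\{1,\dots,N\}\times Q$ with intensity $2n(p_0+u)$, and let $\ell_u$ be its likelihood ratio relative to $u=0$. Then $\mathrm E_0\ell_u\ell_{u'}=\exp(2n\sum_a\int u_au'_a/p_{0a})$. Therefore

$$\mathrm E_0\Big(\int\ell_u\,d\sigma\Big)^2=\sum_{r\ge1}\frac{(2n)^r}{r!}\Big\|\int(u/\sqrt{p_0})^{\otimes r}d\sigma\Big\|_2^2\lesssim\frac{c'^2}n+n^{-4},$$

by (5.4) for $r\le r_0$ and by $|u|\lesssim\delta$ for $r>r_0$. Because of the atom, both mixtures have likelihood ratio at least $1/2$. So their squared Hellinger distance obeys the same bound.

Place $\asymp n$ disjoint translates of $Q$ in a fixed small cube $Q^*\subset(0,1)^d$. Perturb them independently, either all by $\pi_+$ or all by $\pi_-$. The Hölder norms of the total perturbation are still $O(c)$. For small $c'$, the two laws of the process over $Q^*$ are at total variation distance at most $1/2$. The two prior means of $\int_{Q^*}\Phi(p)$ differ by $\asymp\varepsilon$, and its standard deviations are $O(\delta n^{-1/2})=o(\varepsilon)$.

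*Step 5: normalization.* Extend the parameter smoothly, from the value $\theta$ on $Q^*$ to the value $\theta^\circ$ outside a slightly larger cube. If $1^T\psi$ is constant, all resulting functions are probability densities.

Otherwise choose $v$ with $1^T\psi'(\theta^\circ)v>0$, and add $tv$ times a fixed nonnegative bump supported outside the larger cube. The total mass equals one for a small $t=t(\mu)$ that is a Lipschitz function of the mass $\mu$ in $Q^*$. Under both priors $\mu$ has standard deviation $o(n^{-1/2})$, and its two means differ by $O(n^{-2})$. Changing $t$ to $t'$ moves the Poisson law by $O(\sqrt n|t-t'|)$ in total variation. Hence replacing $t(\mu)$ by one common constant changes the two mixtures by $o(1)$ and the functional by $o_P(n^{-1/2})$.

For small $c$ and $|\theta-\theta^\circ|$, both priors are carried by $\mathcal P$. With probability tending to one, the Poisson process contains a sample of size $n$ from $p$. An estimator whose risk is a sufficiently small multiple of $\varepsilon$ would thus give a test between the mixtures with total error below $1/4$. This is impossible, since their distance is at most $1/2+o(1)$. □

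**Lemma 5.3.** *Let $\rho\le1/2$, and let $1=\kappa_0<\dots<\kappa_J$ satisfy*

$$(\kappa_{J-1}-1)(s_i-1)\le\kappa_{J-1}s_1\qquad\text{whenever }s_i<\rho d.\tag{5.5}$$

*For $k=1,\dots,J$ let $T_k(x_1,\dots,x_k)$ be polynomials, with $T_J=0$, whose coefficients are smooth functions of $\theta$ on a neighborhood of $\Theta_0$. Suppose that their monomials have $r_k\ge2$ and cost at most $1-2\rho$ for the scales $\kappa_1,\dots,\kappa_k$. Suppose also that throughout this neighborhood $D-T_k$ has order at least $\rho$ for the scales $\kappa_0,\dots,\kappa_{k-1}$. Then $R_n\lesssim n^{-\rho}$.*

*Proof.* Let $p=\psi\circ\theta\in\mathcal P$. Take nested dyadic partitions into cubes of side $h_j\asymp n^{-\kappa_j/d}$. Let $\Pi_j$ be the $L_2$-projection onto the corresponding piecewise polynomials of degree at most $s_m$.

On each cube of side $h_0$, let $\vartheta$ be the polynomial of Proposition 6.1. It is a fixed smooth function of a finite-dimensional projection $q$ of $p$ on that cube, and $|\vartheta_i-\theta_i|\lesssim h_0^{s_i}$. Comparing it with the Taylor polynomial of $\theta$ shows that all derivatives of $\vartheta$ are bounded, and that $|\nabla(\theta_i-\vartheta_i)|\lesssim h_0^{s_i-1}$ if $s_i>1$. Define

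$$p_0=\psi(\vartheta),\quad u=\Lambda(\vartheta)(p-p_0),\quad p_j=p_0+\psi'(\vartheta)\Pi_ju\quad(0<j<J),\quad p_J=p.$$

*Step 1: the size of the increments.* We show that

$$|(\Lambda(\theta)(p_j-p))_i|\lesssim b_{ji}:=n^{-\min(\kappa_js_i/d,\ \rho)},\qquad0\le j<J.\tag{5.6}$$

For $j=0$ this follows from (5.1). For $j>0$ fix $z$. The left side at $z$ equals $|\Pi_jf-f|(z)$, where

$$f(z')=\Big(\Lambda(\theta(z))\,\psi'(\vartheta(z))\,\Lambda(\vartheta(z'))\big[\psi(\theta(z'))-\psi(\vartheta(z'))\big]\Big)_i .$$

Let $f_0$ arise from $f$ by replacing each $\theta_a(z')$ with $s_a<s_i$ by its Taylor polynomial at $z$. Then $f_0$ has bounded $C^{s_i}$-norm on the $h_j$-cube containing $z$, so $|\Pi_jf_0-f_0|\lesssim h_j^{s_i}$ there. By the mean value theorem, $|f-f_0|$ is at most a multiple of $h_j^{s_1}$ times the supremum of $|G|$, where

$$G=\big(\Lambda(\theta)\psi'(\vartheta)\Lambda(\vartheta')\partial_a\psi(\theta')\big)_i,\qquad s_a<s_i.$$

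Here $\theta$ and $\vartheta$ are evaluated at $z$, while $\vartheta'=\vartheta(z')$ and $\theta'_{[i]}=\theta_{[i]}(z')$.

Put $e=(\theta-\vartheta)_{[i]}$ and $e'=(\theta'-\vartheta')_{[i]}$. By Lemma 5.1(b), $G$ vanishes if $\vartheta'=\vartheta$ and $e'=e$. By two applications of the same lemma, it vanishes if $e=e'=0$. Hence

$$|G|\lesssim|e'-e|+|e|\,|\vartheta'-\vartheta|\lesssim h_0^{s_i}(h_j/h_0)^{s_i\wedge1}.$$

The left side of (5.6) is therefore bounded by a multiple of $h_j^{s_i}+h_j^{s_1}h_0^{s_i}(h_j/h_0)^{s_i\wedge1}$. This is $O(n^{-\rho})$ if $s_i\ge\rho d$, and otherwise it is $O(h_j^{s_i})$ by (5.5). This proves (5.6).

By (5.1), $\theta^{(j)}=\psi^{-1}(p_j)$ satisfies $|\theta^{(j)}_i-\theta_i|\lesssim b_{ji}$. Again by (5.1), the vectors $w_j=\Lambda(\theta^{(j-1)})x_j$ and $w_j'=\Lambda(\theta^{(j-1)})(p-p_j)$ have coordinates $O(b_{j-1,i})$.

*Step 2: the bias.* Let $D_k$ be the remainder $D$ of the chain $p_0,\dots,p_k$. Telescoping the expressions $\Phi(p_k)+\Phi'(p_k)(p-p_k)$ gives, at every $z$,

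$$\Phi(p)=\Phi(p_0)+\Phi'(p_0)(p-p_0)+\sum_{k=1}^J\big(D_k+\partial_{x_k}D_k\cdot(p-p_k)\big).$$

Define $\tilde\Phi$ by replacing each $D_k$ by $T_k$, with coefficients taken at $\vartheta(z)$. With $F_k=D_k-T_k$ viewed as a function of $w$,

$$\Phi(p)-\tilde\Phi=\sum_k\big(F_k+\partial_{w_k}F_k\cdot w_k'\big).$$

Every monomial of $F_k$ has weight at least $\rho$, and $w'_k$ obeys the same bounds as $w_k$. By Step 1 and Taylor's theorem, $|\Phi(p)-\tilde\Phi|\lesssim n^{-\rho}$.

*Step 3: the estimator.* Let $\bar p=(1,p)$. Let $B_j(z,z')$ equal $h_j^{-d}$ if $z$ and $z'$ lie in the same $h_j$-cube, and zero otherwise. Each term of $\tilde\Phi(z)$ is a product of factors $\Pi_ju(z)$ and at most one factor $u(z)$, with a coefficient that is smooth in $q$. A factor $\Pi_ju(z)$ is an integral of $\bar p$ against a kernel that is $O(B_j)$.

Integrate over $z$. If the factor $u(z)$ is present, rename $z$ as $z_0$. If not, let $z_0$ be the variable of a factor of the finest level $j_0$, and use

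$$\int B_{j_0}(z,z_0)\prod_lB_{j_l}(z,z_l)\,dz=\prod_lB_{j_l}(z_0,z_l),\qquad j_0\ge j_l.\tag{5.7}$$

In both cases the finest factor drops out, as in the definition of the cost. So $\int\tilde\Phi$ is a finite sum of integrals

$$\int\Gamma(q;z_0,\dots,z_r)[\bar p(z_0),\dots,\bar p(z_r)]\,dz_0\cdots dz_r.\tag{5.8}$$

Here $q$ belongs to the $h_0$-cube of $z_0$. The kernel $\Gamma$ and its derivatives in $q$ are $O(\prod_{l\ge1}B_{j_l}(z_0,z_l))$, with $\sum_{l\ge1}(\kappa_{j_l}-1)\le1-2\rho$.

From half of the sample compute a dyadic histogram of side $\asymp n^{-1/(2d)}$, and move its values to nearest points of $\psi(\Theta_0)$. By Bernstein's inequality this gives constants $\hat q$ with $|\hat q-q|\le n^{-c}$ on all cubes, for some $c>0$, except on an event of probability $O(1/n)$. Replace $\Gamma$ by its Taylor polynomial in $q$ at $\hat q$, of a degree that makes the error $O(1/n)$. Each factor $q-\hat q$ is an integral of $\bar p$ against a kernel that is $O(B_0)$. Since $\kappa_0=1$, we again obtain integrals (5.8) with the same bounds, but now with known kernels.

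Estimate these without bias by replacing each $p(z_l)\,dz_l$ by the empirical measure of a separate part of the remaining sample. By the Hoeffding decomposition, the variance is bounded by a multiple of

$$\sum_{\emptyset\ne I\subset\{0,\dots,r\}}n^{-|I|}\int\Big(\int\prod_{l\ge1}B_{j_l}(z_0,z_l)\,dz_{I^c}\Big)^2dz_I\lesssim\frac1n\prod_{l\ge1}n^{\kappa_{j_l}-1}\le n^{-2\rho}.$$

Here we used $\int B_j(z,z')\,dz'=1$, $\int B_j^2(z,z')\,dz'=h_j^{-d}$, and (5.7) when $0\notin I$. Finally, truncate the estimator to the range of $\Phi$ on $\psi(\Theta_0)$. The exceptional event then adds $O(1/n)$ to the mean square error. □

*Proof of Theorem 2.1.* Generic points are dense, so (i) is Lemma 5.2.

For (ii), choose $L$ with $(1+1/L)\rho<\rho^*$. Put $\kappa_j=1+j/L$, and let $J$ satisfy $\kappa_{J-1}\le2-2\rho^*<\kappa_J$. Then (2.2) implies (5.5). Choose $\rho_1\in[(1+1/L)\rho,\rho^*)$ with $2-2\rho_1<\kappa_J$.

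Consider the $J$ linear systems that express feasibility of $\rho_1$ for the scales $\kappa_1,\dots,\kappa_k$, $k\le J$. Let $\mathcal N$ be the set where one of their coefficient matrices or augmented matrices has less than maximal rank. Outside $\mathcal N$ the systems are solvable, and their minimum norm solutions $T_k$ are smooth in $\theta$. The cost restriction forces $T_J=0$. Since $\kappa_j\le(1+1/L)\kappa_{j-1}$, the order of $D-T_k$ for the scales $\kappa_0,\dots,\kappa_{k-1}$ is at least $\rho$. Lemma 5.3 applies. □

**Remark 5.1.** Define $\rho_L$ as $\rho^*$, but using only the $L$ sequences of scales $(1+j/L)_{1\le j\le k}$, $k\le L$. It is determined by finitely many finite linear systems, and

$$\frac{L}{L+1}\,\rho_L\le\rho^*\le\rho_L .$$

The second inequality is clear. For the first, both numbers depend only on the ratios $s_i/d$, so we may take $d=1$, where (5.5) is void. Now compare Lemma 5.2 with Lemma 5.3, for $J=L$, on a small neighborhood of a generic point.

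## 6. Appendix: A local polynomial fit

Let $\mathcal V$ be the space of polynomial maps $\vartheta:[0,1]^d\to\mathbb R^m$ with $\deg\vartheta_i<s_i$. Fix an integer $r\ge s_m/(s_1\wedge1)$, and let $\mathcal Q$ be the space of $\mathbb R^N$-valued polynomials of degree at most $rs_m$.

**Proposition 6.1.** *There is a smooth map $q\mapsto\vartheta$, from a neighborhood in $\mathcal Q$ of the constants $\psi(\Theta_0)$ into $\mathcal V$, with the following property. Restrict $p=\psi\circ\theta\in\mathcal P$ to a cube of sufficiently small side $h$, rescale this cube to $[0,1]^d$, and let $q$ be the $L_2$-projection of $p$ onto $\mathcal Q$. Then $\|\vartheta_i-\theta_i\|_\infty\lesssim h^{s_i}$ for every $i$.*

*Proof.* Define $\vartheta$ by the equations

$$\int\phi^T\Lambda(\vartheta)\big(q-\psi(\vartheta)\big)\,dz=0,\qquad\phi\in\mathcal V.$$

For constant $q\in\psi(\Theta_0)$ they are solved by the constant $\psi^{-1}(q)$, and the derivative in $\vartheta$ at this solution is minus the Gram matrix of $\mathcal V$. The implicit function theorem and compactness give the map.

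Put $\delta=h^{s_1\wedge1}$. Both $\theta$ and $\vartheta$ are within $O(\delta)$ of one constant. Expanding $\Lambda$ at this constant shows that $\Lambda(\vartheta)^T\phi$ is within $O(\delta^r)=O(h^{s_m})$ of $\mathcal Q$. So the equations hold up to $O(h^{s_m})$ with $p$ in place of $q$.

Let $\eta=\theta-\vartheta$. By (5.1), the projection of $\eta_i$ onto the polynomials of degree less than $s_i$ is $O(\delta\|\eta_{[i]}\|_\infty+h^{s_m})$. By Taylor's theorem, $\eta_i$ is within $O(h^{s_i})$ of these polynomials. Hence

$$\|\eta_i\|_\infty\lesssim h^{s_i}+\delta\|\eta_{[i]}\|_\infty .$$

Apply this to all coordinates $a$ with $s_a\ge s_i$, take the maximum, and absorb the last term for small $\delta$. □

## References

[1] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50**, 381–393.

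[3] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

[4] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

[5] Extrapolation beyond overlap: Minimax risk and model sensitivity. Preprint, arXiv:2612.45279.

[6] Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

[7] Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485–507.

[8] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

[9] Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

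[10] Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[11] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[12] Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* **45**, 1951–1987.

[13] Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. Inst. Math. Stat. Collect. **2**, 335–421.

[14] Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**, 1305–1321.

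[15] Tchetgen, E., Li, L., Robins, J., and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. *Statist. Probab. Lett.* **78**, 3307–3311.
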